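\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Approximate diagonalization of commuting operators with thin spectrum and of compact perplectic and symplectic normal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T=(T_1,\dots,T_d)$ be commuting bounded operators on a separable infinite-dimensional Hilbert space, each with a spectrum of area zero. We show that $T$ is a norm limit of simultaneously diagonalizable tuples if and only if this holds for its restrictions to the finite-dimensional spectral subspaces of isolated joint eigenvalues. For $d=2$ the condition is always satisfied. Moreover, $T$ is a norm limit of commuting nilpotent tuples if and only if its joint spectrum is connected and contains $0$. In particular, commuting quasinilpotent tuples are limits of commuting nilpotent tuples, which is the several-variable form of Halmos' seventh problem. For the perplectic and symplectic scalar products on $\ell^2\oplus\ell^2$ we prove that a normal operator with a spectrum of area zero and compact off-diagonal blocks is a limit of diagonalizable normal operators. The compact normal operators are exactly the limits of finite normal matrices with distinct eigenvalues, extended by zero.
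\end{abstract}

\section{Introduction}

An invertible bounded operator $B=\pm B^H$ on a Hilbert space, where $^H$ denotes the Hilbert space adjoint, induces the scalar product $[x,y]_B=\langle Bx,y\rangle$ and the adjoint $A^\star:=B^{-1}A^HB$. An operator $A$ is $B$-selfadjoint if $A=A^\star$ and $B$-normal if $AA^\star=A^\star A$. The perplectic and the symplectic scalar product on $\ell^2\oplus\ell^2$ belong to
$$R=\begin{bmatrix}&I\\I&\end{bmatrix}\quad\text{and}\quad J=\begin{bmatrix}&I\\-I&\end{bmatrix}.$$
Through $A=T_1+iT_2$, a $B$-normal operator is the same as a commuting pair of $B$-selfadjoint operators. We therefore study commuting tuples $T=(T_1,\dots,T_d)$, among which we distinguish four classes:
\begin{enumerate}[(a)]
\item $T$ is \emph{diagonalizable} if one similarity turns all $T_j$ into diagonal operators with finitely many distinct entries.
\item $T$ is \emph{algebraic} if each $T_j$ is annihilated by a nonzero polynomial.
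\item $T$ is \emph{nilpotent} if each $T_j$ is nilpotent.
\item $T$ is \emph{quasinilpotent} if $\sigma(T_j)=\{0\}$ for all $j$.
\end{enumerate}
Commutativity is part of each of these four notions.

De la Cruz and Saltenberger \cite{CS} showed that diagonalizable perplectic and symplectic normal matrices have sparse canonical forms, the $X$-form and the four-diagonal-form. These forms are generic because the diagonalizable $B$-normal matrices are dense \cite{CS2}. This density is a structured version of the theorem of Motzkin and Taussky \cite{MT} that every commuting pair of matrices is a limit of diagonalizable pairs. For three or more matrices that theorem is false \cite{Gur}. We ask which operators on an infinite-dimensional space can be approximated by such canonical forms.

For a single Hilbert space operator the answer is classical. Halmos' seventh problem \cite{Hal} asked whether every quasinilpotent operator is a norm limit of nilpotent ones, and Apostol and Voiculescu \cite{AV} proved that it is. The closures of the nilpotent and of the algebraic operators were determined in \cite{AFV,V74}; see also \cite{HerBook}. These proofs modify the blocks of a triangular representation independently of each other. Applied to a tuple, such modifications destroy commutativity. There are also joint obstructions that no single polynomial in the tuple detects (Remark \ref{rem:sharp}). Closures of joint similarity orbits were studied by Curto and Herrero \cite{CH}, but we know of no earlier approximation theorem that covers general commuting quasinilpotent pairs.

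In this work we solve the approximation problem for \emph{thin} tuples. This class, defined in Section \ref{ss:thin}, contains all commuting tuples of operators whose spectra have area zero. Hence it contains commuting quasinilpotent operators, compact operators and operators with real spectrum, without any growth condition on the resolvents. It also contains commuting spectral operators in the sense of Dunford.

In Section \ref{s:tuples} we show that a thin tuple is a limit of diagonalizable tuples if and only if its finite-dimensional spectral blocks are (Theorem \ref{thm:main}). So for thin tuples the failure of the Motzkin--Taussky theorem for $d\ge3$ is caused by finite-dimensional blocks alone. In Section \ref{ss:nil} we determine which thin tuples are limits of nilpotent tuples and obtain Halmos' statement for every $d$. One intermediate result needs no thinness: every commuting tuple becomes a limit of diagonalizable tuples after a diagonal summand covering its Banach algebra spectrum is added (Theorem \ref{thm:absorb}).

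Section \ref{s:normal} returns to $B=R$ and $B=J$. We treat $B$-normal operators with a spectrum of area zero and compact off-diagonal blocks, and we show that the generic matrices of \cite{CS} are dense in the set of compact $B$-normal operators. Notation and tools are collected in Section \ref{s:basics}, and Section \ref{s:conc} contains conclusions.

The plan of adjoining a normal summand and then using closures of similarity orbits comes from the one-variable theory \cite{HerBook}, as do models in the style of Rota \cite{Rota}. Lemma \ref{lem:renorm} uses an $L^2$-estimate of H\"ormander's type, and applying it twice imitates the regularization of Lasry and Lions \cite{LL}. The main new step is Proposition \ref{prop:create}, which produces the normal summand without losing commutativity.

\section{Basic definitions and notation}\label{s:basics}

Hilbert spaces are complex and separable, operators are bounded, and limits are norm limits. The spectral radius and the essential spectral radius are denoted by $r$ and $r_e$. For $d$-tuples we put $\|X\|=\max_j\|X_j\|$ and $|z|=\max_j|z_j|$. The orthogonal sum of countably many copies of $X$ is $X^\infty$.

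An \emph{algebra} is a commutative norm closed algebra of operators containing the identity. If $X$ is a tuple in an algebra $\cA$, its spectrum $\sigma_\cA(X)\subset\CC^d$ consists of the points $\varphi(X)=(\varphi(X_j))_j$, where $\varphi$ runs through the characters of $\cA$. We say that $X$ is \emph{carried by} a set $L$ if $\sigma_\cA(X)\subset L$ for some algebra $\cA$ containing $X$. This property passes to finite direct sums and to $X^\infty$. For the standard facts on commutative Banach algebras we refer to \cite{Gam}.

We write $X\sim Y$ for simultaneous similarity. We write $X\prec_\eps Y$ if $\|X-Y'\|<\eps$ for some $Y'\sim Y$, and $X\prec Y$ if this holds for every $\eps>0$. For a nonempty compact set $L\subset\CC^d$, let $N_L$ be any diagonal tuple on $\ell^2$ whose diagonal entries form a dense subset of $L$, each entry occurring infinitely often.

\begin{remark}\label{rem:rules}
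\begin{enumerate}[(a)]
\item If $X\prec_\eps Y$ and $Y\prec Z$, then $X\prec_\eps Z$. The relation $\prec_\eps$ is compatible with finite orthogonal sums.
\item If $Y$ is block upper triangular and $X$ is its block diagonal part, then $X\prec Y$. To see this, conjugate with $I\oplus tI\oplus\dots\oplus t^mI$ and let $t\to\infty$.
\item If $L$ and $L'$ have Hausdorff distance less than $\eps$, then $N_L\prec_\eps N_{L'}$. Indeed, every diagonal entry has infinitely many admissible partners, so the entries can be matched back and forth.
\item If $M$ is a commuting normal tuple with joint spectrum in $L$, then $M\oplus N_L\prec N_L$. Indeed, by the spectral theorem $M$ is a limit of unitarily diagonalizable tuples whose entries occur in $N_L$.
\end{enumerate}
\end{remark}

We need the following two known results. The first is Voiculescu's theorem \cite{V76}.

\begin{theorem}\label{thm:voi}
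Let $\mathcal C$ be a separable unital $C^*$-algebra of operators and let $\rho$ be a unital $*$-representation of $\mathcal C$ on a separable space that vanishes on the compact operators in $\mathcal C$. Then there are unitary operators $U_n$ with $U_n(c\oplus\rho(c)^\infty)U_n^H\to c$ for all $c\in\mathcal C$.
\end{theorem}

The second concerns the Taylor spectrum of a commuting tuple $X$. This set contains all approximate joint eigenvalues and is contained in every $\sigma_\cA(X)$. The theorem is due to Taylor \cite{Tay}; the continuity can also be read off from the integral formula in \cite{Vas}.

\begin{theorem}\label{thm:taylor}
Let the Taylor spectrum of $X$ lie in the union of two disjoint open sets $U_1,U_2$. There is a unique idempotent $P$ commuting with $X$ such that the restrictions of $X$ to its range and kernel have Taylor spectra in $U_1$ and $U_2$, respectively. It is nonzero if $U_1$ meets the Taylor spectrum. If commuting tuples $X^{(n)}$ converge to $X$, then their Taylor spectra eventually lie in $U_1\cup U_2$, and their idempotents converge to $P$.
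\end{theorem}

\begin{lemma}\label{lem:nil}
If $L$ is compact and path connected and $0\in L$, then $N_L$ is a limit of nilpotent tuples.
\end{lemma}

\begin{proof}
Choose a path in $L$ that starts at $0$ and runs through a fine finite net. By the Weierstrass theorem there is a polynomial map $p:\CC\to\CC^d$ with $p(0)=0$ such that $p([0,1])$ is as close to $L$ as we wish in the Hausdorff distance. By Remark \ref{rem:rules} (c) it suffices to approximate $p(N_{[0,1]})$. Herrero \cite{Her} proved that a normal operator whose spectrum is connected and contains $0$ is a limit of nilpotent operators. If $Q_n\to N_{[0,1]}$ are nilpotent, then the tuples $p(Q_n)$ are nilpotent and converge to $p(N_{[0,1]})$.
\end{proof}

The next lemma is a quantitative Eilenberg swindle. It turns an approximate direct summand into an exact one.

\begin{lemma}\label{lem:swindle}
Let $X$ and $Y$ be tuples on $\cH$ and $\cG$, and let $\kappa\ge1$, $\delta>0$. Assume that $V:\cG\to\cH$ and $W:\cH\to\cG$ have norms at most $\kappa$ and satisfy
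$$WV=I,\qquad\|X_jV-VY_j\|\le\delta,\qquad\|WX_j-Y_jW\|\le\delta$$
for all $j$. Then $X^\infty\prec_{50\kappa^5\delta}X^\infty\oplus Y$.
\end{lemma}

\begin{proof}
Put $Q=I-VW$ and define $S:\cH\to\ker W\oplus\cG$ by $Sx=(Qx,Wx)$. Then $S^{-1}(u,g)=u+Vg$, so $\|S\|\le3\kappa^2$ and $\|S^{-1}\|\le2\kappa$. With $Z_j=QX_j|_{\ker W}$ we obtain
$$SX_jS^{-1}-Z_j\oplus Y_j=\begin{bmatrix}0&Q(X_jV-VY_j)\\(WX_j-Y_jW)|_{\ker W}&W(X_jV-VY_j)\end{bmatrix},$$
which has norm at most $4\kappa^2\delta$. The tuples $(Z\oplus Y)^\infty$ and $(Z\oplus Y)^\infty\oplus Y$ are unitarily equivalent. Hence $(SXS^{-1})^\infty$ is within $8\kappa^2\delta$ of a unitary copy of $(SXS^{-1})^\infty\oplus Y$. Undoing the similarity $S^\infty$ multiplies this error by at most $6\kappa^3$.
\end{proof}

\subsection{Basic properties of thin tuples}\label{ss:thin}

An algebra $\cA$ with character space $\Delta$ is \emph{approximately regular} if for every nonempty closed $E\subset\Delta$ and every $\varphi\in\Delta\setminus E$ there is some $g\in\cA$ with
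\begin{equation}\label{eq:reg}
|\varphi(g)|>\max_{\psi\in E}|\psi(g)|.
\end{equation}
We call a tuple \emph{thin} if it lies in a separable approximately regular algebra. Every algebra that is regular in Shilov's sense satisfies \eqref{eq:reg}, whether it is semisimple or not. Our main examples are the following.

\begin{lemma}\label{lem:area}
The algebra $\cA$ generated by finitely many commuting operators with spectra of area zero, together with their resolvents, is separable and approximately regular.
\end{lemma}

\begin{proof}
Separability is clear. Let $a$ be one of the given operators. Its Gelfand transform $\hat a$ takes values in $\sigma(a)$. By the Hartogs--Rosenthal theorem, $\bar\lambda$ is a uniform limit on $\sigma(a)$ of rational functions with poles off $\sigma(a)$. So the uniform closure of the Gelfand image of $\cA$ contains the functions $\hat a$ and their conjugates. They separate the points of $\Delta$. By the Stone--Weierstrass theorem this closure is $C(\Delta)$, and \eqref{eq:reg} follows.
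\end{proof}

Commuting spectral operators are thin as well: apply Lemma \ref{lem:area} to their quasinilpotent parts and to the real and imaginary parts of their scalar parts.

Now let $T$ be a thin tuple on an infinite-dimensional space, with $\cA$ and $\Delta$ as above. Choose a separable $C^*$-algebra $\mathcal C$ containing $\cA$ and the compact operators. Choose a unital $*$-representation $\rho$ of $\mathcal C$ on a separable space whose kernel is the ideal of compact operators. Let $\cB$ be the closure of $\rho(\cA)$ and put $\dot T=\rho(T)$. The characters of $\cB$ form a nonempty closed subset $\Delta_e$ of $\Delta$, and
$$r_e(g)=r(\rho(g))=\max_{\varphi\in\Delta_e}|\varphi(g)|\qquad(g\in\cA).$$
We set $K=\sigma_\cA(T)$ and $K_e=\sigma_\cB(\dot T)\subset K$.

\begin{lemma}\label{lem:thin}
\begin{enumerate}[(a)]
\item Every $\varphi\in\Delta\setminus\Delta_e$ is isolated in $\Delta$, and the idempotent of $\cA$ belonging to $\{\varphi\}$ has finite rank.
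\item For $z\in K_e$ and $\eps>0$ there is some $f\in\cB$ with $r(f)=1$ and $r\big(f(\dot T_j-z_j)\big)\le\eps/2$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:reg} there is $g\in\cA$ with $\varphi(g)=1>r_e(g)$. Outside the closed disc of radius $r_e(g)$, the spectrum of $g$ consists of isolated eigenvalues of finite algebraic multiplicity. There it agrees with $\sigma_\cA(g)$, since $\sigma_\cA(g)$ lies in the polynomial hull of $\sigma(g)$. So the Riesz projection $Q$ of $g$ at $1$ has finite rank, belongs to $\cA$ and satisfies $\varphi(Q)=1$. The claim follows because $Q\cA$ is finite-dimensional.

(b) Let $z=\varphi(T)$ with $\varphi\in\Delta_e$, and put $E=\{\psi\in\Delta:|\psi(T)-z|\ge\eps/2\}$. If $E$ is empty, take $f=I$. Otherwise choose $g$ as in \eqref{eq:reg} and put $f=(\rho(g)/r_e(g))^m$. Then $r(f)=1$, so the required bound holds at all characters in $\Delta_e\setminus E$. As $r_e(g)\ge|\varphi(g)|$, it holds on $\Delta_e\cap E$ for large $m$.
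\end{proof}

By (a) and compactness, for each $\eps>0$ only finitely many characters $\varphi$ satisfy $\dist(\varphi(T),K_e)\ge\eps$. Thus every $z\in K\setminus K_e$ is isolated in $K$ and its idempotent has finite rank. We call the restriction of $T$ to the range of this idempotent a \emph{finite block} of $T$. Conversely, an isolated point of $K$ with an idempotent of finite rank is not in $K_e$, because $\rho$ annihilates that idempotent.

\section{Approximate diagonalization of thin tuples}\label{s:tuples}

This section leads up to Theorem \ref{thm:main}. We first show that $N_L$ absorbs every tuple carried by the interior of $L$. Afterwards we construct such a summand $N_L$ by a small commuting perturbation.

The starting point is a change of norm that makes an operator almost normal and does not increase the norm of any operator commuting with it.

\begin{lemma}\label{lem:renorm}
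For an operator $a$ on $\cH$ and $k>0$ put
$$S=S_k(a):=\Big(\sum_{n\ge0}\frac{k^n}{n!}(a^n)^Ha^n\Big)^{1/2}\ge I,\qquad b:=SaS^{-1}.$$
\begin{enumerate}[(a)]
\item If $ca=ac$, then $\|ScS^{-1}\|\le\|c\|$.
\item We have $b^Hb-bb^H\ge-1/k$.
\item If $a^Ha-aa^H\le1/(2k)$, then also $b^Hb-bb^H\le1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\|Sx\|^2=\sum_nk^n\|a^nx\|^2/n!$.

On $\ell^2(\mathbb N_0;\cH)$ consider the closed operator $(\alpha v)_n=\sqrt{(n+1)/k}\,v_{n+1}$. Both $\alpha$ and $\alpha^H$ have the domain $\{v:\sum n\|v_n\|^2<\infty\}$, and
$$\|\alpha^Hv\|^2=\|\alpha v\|^2+\|v\|^2/k.$$
Let $a$ act entrywise and put $D=\alpha-a$. The kernel $\cN$ of $D$ consists of the sequences $v=(\sqrt{k^n/n!}\,a^nx)_n$ with $x\in\cH$. The map $Sx\mapsto v$ is unitary from $\cH$ onto $\cN$ and identifies $b$ with $\alpha|_\cN$. Under this identification $b^Hv$ is the orthogonal projection of $\alpha^Hv$ onto $\cN$. Therefore
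\begin{equation}\label{eq:comm}
\|bv\|^2-\|b^Hv\|^2=-\|v\|^2/k+\dist(\alpha^Hv,\cN)^2,
\end{equation}
which proves (b).

Since $a$ commutes with $\alpha$ and $\alpha^H$, the hypothesis of (c) gives, for $u$ in the domain,
$$\|D^Hu\|^2=\|Du\|^2+\|u\|^2/k+\|a^Hu\|^2-\|au\|^2\ge\|u\|^2/(2k).$$
Hence $D$ has a right inverse of norm at most $\sqrt{2k}$. For $v\in\cN$ we have $D\alpha^Hv=(\alpha\alpha^H-\alpha^H\alpha)v=v/k$. So $\dist(\alpha^Hv,\cN)^2\le2\|v\|^2/k$, and \eqref{eq:comm} yields (c).
\end{proof}

We apply the lemma twice. Let $S'=S_{2k}(a^H)$ and $a'=(S')^{-1}aS'$. By (b), applied to $a^H$, the operator $a'$ satisfies the hypothesis of (c). Put
$$\Sigma_k(a):=S_k(a')(S')^{-1}.$$
Conjugation with $\Sigma_k(a)$ is contractive on the commutant of $a$ and turns $a$ into an operator whose self-commutator has norm at most $1/k$.

\begin{proposition}\label{prop:down}
If $X$ is carried by the compact set $L$, then $N_L\prec X\oplus N_L$.
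\end{proposition}

\begin{proof}
Let $X$ act on $\cH$ and let $\sigma_\cA(X)\subset L$. Denote by $\mathcal Q$ the $C^*$-algebra of bounded sequences of operators on $\cH$ modulo sequences tending to zero. Any sequence of invertible operators $S_n$ for which the maps $c\mapsto S_ncS_n^{-1}$ are contractive on $\cA$ induces a unital homomorphism $\theta:\cA\to\mathcal Q$.

We claim that all $\theta(X_j)$ can be made normal. Suppose that $\theta(X_i)$ is normal for $i<j$, and put $a_n=S_nX_jS_n^{-1}$. For fixed $k$, the sequence $(\Sigma_k(a_n))_n$ represents an invertible element of the unital $C^*$-algebra generated by $\theta(X_j)$. By Fuglede's theorem this element commutes with $\theta(X_i)$ for $i<j$. So we can choose $n=n(k)$ such that conjugation with $\Sigma_k(a_n)S_n$ turns each of $X_1,\dots,X_j$ into an operator whose self-commutator has norm at most $1/k$. These conjugations are contractive on $\cA$. Taking them, for $k=1,2,\dots$, as the new sequence proves the claim by induction on $j$.

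By Fuglede's theorem the $\theta(X_j)$ now generate a commutative $C^*$-algebra. Their joint spectrum lies in $L$, because for $z\notin L$ there are $c_j\in\cA$ with $\sum_jc_j(X_j-z_j)=I$.

Let $\delta>0$. Choose diagonal entries $z^1,\dots,z^m$ of $N_L$ and continuous functions $g_i\ge0$ on $L$ such that $\sum g_i^2=1$ and $g_i(z)=0$ for $|z-z^i|\ge\delta$. Let $D=z^1I\oplus\dots\oplus z^mI$ on $\cH^m$. The column $v=(g_i(\theta(X)))_i$ over $\mathcal Q$ satisfies
$$v^Hv=I,\qquad\|D_jv-v\theta(X_j)\|\le\delta,\qquad\|v^HD_j-\theta(X_j)v^H\|\le\delta.$$
Represent $v$ by operators $V_n:\cH\to\cH^m$. For large $n$, Lemma \ref{lem:swindle} applies to $D$ and $S_nXS_n^{-1}$, with $V_n$ and $(V_n^HV_n)^{-1}V_n^H$, and with the constants $2$ and $2\delta$. It gives $D^\infty\prec_{3200\delta}D^\infty\oplus X$. Since $N_L$ is unitarily equivalent to $D^\infty\oplus N_L$ and $\delta$ was arbitrary, the proof is complete.
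\end{proof}

Combining this with a dilation reverses the direction of the approximation.

\begin{theorem}\label{thm:absorb}
If $X$ is carried by the interior $\Omega$ of a compact set $L$, then $X\oplus N_L\prec N_L$. Consequently, if $X$ is any tuple in an algebra $\cA$, then $X\oplus N_{\sigma_\cA(X)}$ is a limit of diagonalizable tuples.
\end{theorem}

\begin{proof}
By the Arens--Calder\'on lemma we can extend $X$ to a commuting tuple $\tilde X=(X_1,\dots,X_m)$ whose spectrum $\tilde K$, in the algebra generated by $\tilde X$, lies in $\Omega\times\CC^{m-d}$. The set $\tilde K$ is polynomially convex. Hence it has a bounded open neighbourhood $U$ such that the polynomial hull of $\overline U$ still lies in $\Omega\times\CC^{m-d}$.

Let $\mathcal P$ be the closure of the polynomials in $L^2(U)$, and let $(p_i)$ be an orthonormal basis of $\mathcal P$ obtained by orthonormalizing the monomials. By the continuity of the holomorphic functional calculus and the mean value inequality, there are a compact set $C\subset U$ and a constant $c$ with $\|p(\tilde X)\|^2\le c\int_C|p|^2$ for all polynomials $p$. The sum $\sum_i|p_i(\zeta)|^2$ is the squared norm of the evaluation at $\zeta$, so it is bounded on $C$. Thus $\sum_i\|p_i(\tilde X)\|^2<\infty$, and
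$$\Phi(p\otimes x)=p(\tilde X)x$$
extends to a bounded surjection $\Phi:\mathcal P\otimes\cH\to\cH$.

Let $\tilde M$ be the normal tuple of multiplications by the coordinates on $L^2(U)\otimes\cH$, and let $M$ consist of its first $d$ members. Then $\Phi\tilde M_j=X_j\Phi$ on $\mathcal P\otimes\cH$. So $\tilde M$ is block triangular with respect to
$$\ker\Phi\subset\mathcal P\otimes\cH\subset L^2(U)\otimes\cH,$$
and its middle diagonal block is similar to $\tilde X$. The direct sum $\tilde Y$ of the two other diagonal blocks is a commuting tuple with $\|p(\tilde Y)\|\le\sup_U|p|$ for all polynomials $p$. Therefore $\tilde Y$ is carried by the polynomial hull of $\overline U$, and the tuple $Y$ of its first $d$ members is carried by $L$. Proposition \ref{prop:down} and Remark \ref{rem:rules} (b), (d) now give
$$X\oplus N_L\prec X\oplus Y\oplus N_L\prec M\oplus N_L\prec N_L.$$

For the last statement, take for $L$ a small closed neighbourhood of $\sigma_\cA(X)$ and use Remark \ref{rem:rules} (c). Note that $N_L$ is a limit of diagonalizable tuples.
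\end{proof}

It remains to produce the summand $N_L$. We do so in two steps, splitting off one joint eigenvalue and then spreading it over a polydisc. The idempotent obtained in the first step may have a huge norm, but the cost of the second step does not depend on it.

\begin{proposition}\label{prop:create}
Let $X$ be a tuple in an algebra $\cB$ on $\cG$, let $z\in\CC^d$ and $\eps>0$. Assume that some $f\in\cB$ satisfies $r(f)=1$ and $r(f(X_j-z_j))\le\eps/2$ for all $j$. Put $L=\{w:|w-z|\le2\eps\}$. Then
$$X^\infty\prec_{6\eps}Y\oplus N_L$$
for some tuple $Y$ carried by $\sigma_\cB(X)$.
\end{proposition}

\begin{proof}
Put $u_j=X_j-z_j$ and fix $\eta>0$ with $\eta(\|u_j\|+\eps)\le\eps$ for all $j$. For $n\ge1$ let $e_0,\dots,e_n$ be the standard basis of $\CC^{n+1}$. Let $\Lambda$ be the shift with $\Lambda e_m=e_{m-1}$ and $\Lambda e_0=0$. For an indeterminate $u$ define $k(u)=\sum_{m=0}^n(u/\eps)^me_m$ and
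$$F(u)=\begin{bmatrix}u-\eps\Lambda&0\\-\eta e_0e_0^T(u-\eps\Lambda)&u-\eps\Lambda^T\end{bmatrix},\quad v(u)=\begin{bmatrix}k(u)\\0\end{bmatrix},\quad w(u)=\begin{bmatrix}\eta e_0^T&k(u)^T\end{bmatrix}.$$
From $(u-\eps\Lambda)k(u)=u(u/\eps)^ne_n$ and $e_0^Tk(u)=1$ we get
\begin{equation}\label{eq:gadget}
Fv=u(u/\eps)^n\begin{bmatrix}e_n\\0\end{bmatrix},\qquad wF=u(u/\eps)^n\begin{bmatrix}0&e_n^T\end{bmatrix},\qquad wv=\eta.
\end{equation}

On $\cG\otimes(\CC^{2n+2})^{\otimes d}$ let $Z_j$ be the operator $z_j+F(u_j)$, where the matrix acts on the $j$-th copy of $\CC^{2n+2}$. The entries lie in $\cB$ and different indices use different tensor factors. Hence the $Z_j$ commute with each other and with $\cB\otimes I$. Moreover, $Z_j-X_j\otimes I$ is nilpotent and has norm at most $2\eps$.

Fix $\vartheta>1$ with $\vartheta^{6d}<2$. By the spectral radius formula,
$$\|f^l\|\le C\vartheta^l\quad\text{and}\quad\|(fu_j/\eps)^l\|\le C(\vartheta/2)^l$$
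for all $l\ge0$ and some constant $C$. Write $f^n(u_j/\eps)^m=f^{n-m}(fu_j/\eps)^m$ for $m\le n$. This shows that $f^nv(u_j)$ and $f^nw(u_j)$ have norms $O(\vartheta^n)$. By \eqref{eq:gadget}, their products with $F(u_j)$ have norms $O(\vartheta^n2^{-n})$. Form the Kronecker products over $\cB$
$$\mathbf v=\bigotimes_jf^nv(u_j),\qquad\mathbf w=\bigotimes_jf^nw(u_j).$$
Their norms are $O(\vartheta^{dn})$, the norms of $(Z_j-z_j)\mathbf v$ and $\mathbf w(Z_j-z_j)$ are $O(\vartheta^{dn}2^{-n})$, and $\mathbf w\mathbf v=\eta^df^{2dn}$.

As $r(f)=1$, there are unit vectors $x,y\in\cG$ such that $\gamma=\langle f^{2dn}x,y\rangle$ satisfies $|\gamma|\ge1/2$. Apply Lemma \ref{lem:swindle} to $Z$ and the tuple $z$ on $\CC$, with
$$Vt=t\,\mathbf vx,\qquad W\xi=\eta^{-d}\gamma^{-1}\langle\mathbf w\xi,y\rangle.$$
Here $\kappa^5\delta=O(\vartheta^{6dn}2^{-n})$ tends to zero. For a large $n$, which we now fix, $Z^\infty\prec_\eps Z^\infty\oplus z$. So there is a tuple $X'\sim Z^\infty\oplus z$ with $\|X^\infty-X'\|<3\eps$. Let $P$ be the idempotent commuting with $X'$ that corresponds to the summand $z$.

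Put $M=N_L-z$, so that $\|M\|\le2\eps$. By Lemma \ref{lem:nil} there is a nilpotent tuple $Q$ with $\|I-P\|\,\|Q-M\|<\eps$. Define
\begin{align*}
X_j''&:=X_j'\otimes I+(I-P)\otimes Q_j+P\otimes M_j\\
&\phantom{:}=X_j'\otimes I+I\otimes M_j+(I-P)\otimes(Q_j-M_j).
\end{align*}
The second expression shows that $\|X''-X^\infty\otimes I\|<6\eps$. The first shows that $X''\sim Y\oplus N_L$ with $Y_j=Z_j^\infty\otimes I+I\otimes Q_j$.

Finally, $Y$ differs from a multiple of $X$ by nilpotent operators which commute with each other and with the corresponding multiple of $\cB$. Characters vanish on nilpotent elements, so $Y$ is carried by $\sigma_\cB(X)$.
\end{proof}

All ingredients for the main theorem are now available. We use the notation of Section \ref{ss:thin}.

\begin{theorem}\label{thm:main}
Let $T$ be a thin $d$-tuple on an infinite-dimensional Hilbert space.
\begin{enumerate}[(a)]
\item For every $\eps>0$ we have $T\prec_\eps T^0\oplus D$, where $T^0$ is a direct sum of finitely many finite blocks of $T$ and $D$ is diagonal with finitely many distinct entries. In particular, $T$ is a limit of algebraic tuples.
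\item The set $K$ is the Taylor spectrum of $T$.
\item The tuple $T$ is a limit of diagonalizable tuples if and only if each of its finite blocks is. This is always the case for $d\le2$, and for every $d$ if $T$ has no finite blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose finitely many points of $K_e$ such that the open polydiscs of radius $\eps$ around them cover $K_e$. Let $L$ be the union of the closed polydiscs of radius $2\eps$ around these points. Its interior contains every $w$ with $\dist(w,K_e)<\eps$. Split $\dot T^\infty$ into one copy of $\dot T^\infty$ for each chosen point. Lemma \ref{lem:thin} (b) and Proposition \ref{prop:create} give
\begin{equation}\label{eq:ess}
\dot T^\infty\prec_{6\eps}Y\oplus N_L,
\end{equation}
where $Y$ is carried by $K_e$. Together with Theorem \ref{thm:voi} this yields $T\prec_{7\eps}T\oplus Y\oplus N_L$.

Let $P\in\cA$ be the finite rank idempotent belonging to the characters $\varphi$ with $\dist(\varphi(T),K_e)\ge\eps$. Let $T^0$ and $T^1$ be the restrictions of $T$ to the range and the kernel of $P$. Then $T^1\oplus Y$ is carried by the interior of $L$, so $T^1\oplus Y\oplus N_L\prec N_L$ by Theorem \ref{thm:absorb}. By Remark \ref{rem:rules} (a),
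\begin{equation}\label{eq:main}
T\prec_{7\eps}T^0\oplus N_L.
\end{equation}
This relation persists if $N_L$ is replaced by a sufficiently close diagonal tuple with finitely many distinct entries. As $\eps$ was arbitrary, (a) follows.

(b) The points of $K\setminus K_e$ are joint eigenvalues of $T$. By \eqref{eq:main}, each $z\in K_e$ is an approximate joint eigenvalue of tuples arbitrarily close to $T$, and hence of $T$. So $K$ is contained in the Taylor spectrum, and the reverse inclusion always holds.

(c) The condition is sufficient by (a). Conversely, let diagonalizable tuples $T^{(n)}$ converge to $T$, and let $P$ be the idempotent of a finite block. By Theorem \ref{thm:taylor} there are idempotents $P_n\to P$ commuting with $T^{(n)}$. The operators $S_n=PP_n+(I-P)(I-P_n)$ converge to $I$ and satisfy $S_nP_n=PS_n$. So the restrictions of $S_nT^{(n)}S_n^{-1}$ to the range of $P$ are diagonalizable and converge to the block. The statement for $d\le2$ follows from the Motzkin--Taussky theorem.
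\end{proof}

Algebraic tuples are thin. Hence the algebraic tuples, the commuting tuples of spectral operators and the thin tuples all have the same closure. For pairs, it is the closure of the diagonalizable pairs.

\subsection{Limits of nilpotent tuples and of finite rank tuples}\label{ss:nil}

Relation \eqref{eq:main} also settles the approximation by nilpotent tuples.

\begin{theorem}\label{thm:nil}
A thin tuple on an infinite-dimensional Hilbert space is a limit of nilpotent tuples if and only if its Taylor spectrum is connected and contains $0$. In particular, every quasinilpotent tuple on such a space is a limit of nilpotent tuples and also a limit of diagonalizable tuples.
\end{theorem}

\begin{proof}
Let $K$ be connected with $0\in K$. The points of $K\setminus K_e$ are isolated and $K_e$ is nonempty, so $K=K_e$. Hence \eqref{eq:main} reads $T\prec_{7\eps}N_L$. The set $L$ contains $K$ and is a finite union of polydiscs that meet $K$, so it is path connected. Lemma \ref{lem:nil} shows that $T$ is within $7\eps$ of a nilpotent tuple.

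If $K$ is disconnected or $0\notin K$, then $K$ has a nonempty relatively open and closed part that does not contain $0$. Its idempotent is nonzero. Nilpotent tuples have Taylor spectrum $\{0\}$, so by Theorem \ref{thm:taylor} they cannot converge to $T$.

A quasinilpotent tuple is thin by Lemma \ref{lem:area}. It has $K=K_e=\{0\}$ and therefore no finite blocks.
\end{proof}

\begin{corollary}\label{cor:compact}
Every commuting tuple $T$ of compact operators on a Hilbert space is a limit of commuting tuples of finite rank operators.
\end{corollary}

\begin{proof}
We may assume that the space is infinite-dimensional. By Lemma \ref{lem:area} and Theorem \ref{thm:main} there is an algebraic tuple $T'$ with $\|T-T'\|<\eps$. Choose a finite-dimensional subspace on whose orthogonal complement all $T_j$ have norm less than $\eps$. It generates a finite-dimensional $T'$-invariant subspace, with orthogonal projection $P$. The operators $T_j'P$ commute, and $\|T_j'P-T_j\|<2\eps$.
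\end{proof}

\begin{remark}\label{rem:sharp}
Some hypothesis on the spectrum is needed. The unilateral shift has a nonzero Fredholm index and is therefore not a limit of algebraic operators.

There are also obstructions of a joint nature. Let $M$ be the pair of coordinate multiplications on the Hardy space of the unit ball $\mathbb B\subset\CC^2$, and put $T=M\oplus N_{\partial\mathbb B}$. For every polynomial $p$ we have $\sigma(p(M))=p(\overline{\mathbb B})=p(\partial\mathbb B)$. So every single operator $p(T)$ is a limit of diagonalizable operators by Theorem \ref{thm:absorb}. However, $T$ is a Fredholm pair of nonzero index, and the index is locally constant on commuting pairs \cite{Cur}. Diagonalizable Fredholm pairs have index zero, so $T$ is not a limit of diagonalizable pairs.
\end{remark}

\section{Approximate canonical forms for $R$-normal and $J$-normal operators}\label{s:normal}

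In this section $\cK=\ell^2\oplus\ell^2$. An operator on $\cK$ is in \emph{four-diagonal-form} if its four blocks are diagonal. If the basis of the first summand is listed in reverse order, then $R$ becomes the anti-diagonal identity and this pattern becomes the \emph{$X$-form} of \cite{CS}. The unitary operator $U=I\oplus(-iI)$ satisfies $U^H(iR)U=J$. As in \cite[Sec.\,4]{CS}, conjugation with $U$ exchanges $R$-normal and $J$-normal operators. It preserves the pattern and the compactness of blocks, so it suffices to give the proofs for $B=R$.

We consider commuting tuples that are selfadjoint for an invertible Hermitian Gram operator. We write $\cong$ for a similarity that preserves the indefinite scalar products. The relations $\prec^\star_\eps$ and $\prec^\star$ are defined like $\prec_\eps$ and $\prec$, with $\cong$ in place of $\sim$. They obey Remark \ref{rem:rules} (a).

For any commuting tuple $X$ on $\cG$, the tuple $h(X):=X\oplus X^H$ is selfadjoint for the Gram operator $\left[\begin{smallmatrix}&I\\I&\end{smallmatrix}\right]$ on $\cG\oplus\cG$. If $X$ is itself selfadjoint for a Gram operator $G$, then $X^-$ denotes the same tuple with the Gram operator $-G$.

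\begin{lemma}\label{lem:hyp}
\begin{enumerate}[(a)]
\item If $X\prec_\eps Y$, then $h(X)\prec^\star_\eps h(Y)$.
\item If $X$ is $G$-selfadjoint, then $X\oplus X^-\cong h(X)$ and $X\oplus h(X^\infty)\cong h(X^\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For every invertible $S$, the operator $S\oplus(S^H)^{-1}$ preserves the scalar products.

(b) The first similarity is $(x,y)\mapsto(x+y,G(x-y))/\sqrt2$. It gives $h(X^\infty)\cong X^\infty\oplus(X^-)^\infty$, which is unchanged when one more copy of $X$ is added.
\end{proof}

The results of Section \ref{s:tuples} can now be transferred to selfadjoint tuples.

\begin{theorem}\label{thm:krein}
Let $T$ be an $R$-selfadjoint tuple on $\cK$ that lies in a separable approximately regular algebra $\cA$ closed under $\star$. Assume that there is an invertible operator $W$ with $W^HRW=-R$ such that all $WT_j-T_jW$ are compact. Then for every $\eps>0$
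$$T\prec^\star_\eps T^0\oplus h(D),$$
where $T^0$ is the restriction of $T$ to a finite-dimensional nondegenerate invariant subspace and $D$ is diagonal with finitely many distinct entries.
\end{theorem}

\begin{proof}
In Section \ref{ss:thin} choose $\mathcal C$ so that it contains $R$ and $W$. The tuple $\dot T$ is selfadjoint for $\rho(R)$. For the unitary operators of Theorem \ref{thm:voi}, the Hermitian involutions $U_n(R\oplus\rho(R)^\infty)U_n^H$ converge to $R$. They can therefore be conjugated to $R$ by unitary operators tending to $I$. So we may assume that each $U_n$ also preserves the indefinite scalar products.

The operator $\rho(W)$ shows that $\dot T\cong\dot T^-$. Hence $\dot T^\infty\cong h(\dot T^\infty)$ by Lemma \ref{lem:hyp} (b). Let $c\ge1$ be the condition number of this similarity, which does not depend on $\eps$. From \eqref{eq:ess} and Lemma \ref{lem:hyp} (a) we obtain
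$$T\prec^\star_{7c\eps}T\oplus h(Y\oplus N_L).$$

Let $P$, $T^0$ and $T^1$ be as in the proof of Theorem \ref{thm:main}. The involution $\varphi^\star(g)=\overline{\varphi(g^\star)}$ of $\Delta$ preserves $\Delta_e$ and satisfies $\varphi^\star(T)=\overline{\varphi(T)}$. So the idempotents $P$ and $P^\star$ have the same Gelfand transform and are equal. Thus $T\cong T^0\oplus T^1$, and both summands have invertible Gram operators. Proposition \ref{prop:down}, Lemma \ref{lem:hyp} and Theorem \ref{thm:absorb} give
\begin{align*}
T^1\oplus h(Y\oplus N_L)&\prec^\star T^1\oplus h\big((T^1)^\infty\oplus Y\oplus N_L\big)\\
&\cong h\big((T^1)^\infty\oplus Y\oplus N_L\big)\prec^\star h(N_L).
\end{align*}
Hence $T\prec^\star_{7c\eps}T^0\oplus h(N_L)$. Replacing $N_L$ by a sufficiently close diagonal tuple with finitely many distinct entries finishes the proof.
\end{proof}

For normal operators, the remaining finite-dimensional part is handled by the density theorem of \cite{CS2}: for every invertible Hermitian matrix $G$, the diagonalizable matrices are dense among the $G$-normal matrices.

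\begin{theorem}\label{thm:normal}
Let $B=R$ or $B=J$. Let $A$ be a $B$-normal operator on $\cK$ whose spectrum has area zero and whose two off-diagonal blocks are compact. Then $A$ is a limit of diagonalizable $B$-normal operators $\hat A$.

For $B=R$, each $\hat A$ can be chosen so that there are a finite $k\ge0$ and an invertible $P:\cK\oplus\CC^k\to\cK$ with
$$P^HRP=R\oplus(\pm I_k)\qquad\text{and}\qquad P^{-1}\hat AP=X\oplus D_0,$$
where $X$ is in $X$-form and $D_0$ is diagonal.
\end{theorem}

\begin{proof}
Let $B=R$ and write $A=T_1+iT_2$ with $R$-selfadjoint $T_1,T_2$. The spectrum of $A^\star$ is the complex conjugate of $\sigma(A)$. By Lemma \ref{lem:area}, the algebra generated by $A$, $A^\star$ and their resolvents is approximately regular, and it is closed under $\star$. The operator $W=I\oplus(-I)$ satisfies $W^HRW=-R$ and commutes with $T_1$ and $T_2$ modulo compact operators. So Theorem \ref{thm:krein} applies to $(T_1,T_2)$.

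By \cite{CS2} we may replace $T^0_1+iT^0_2$ with an arbitrarily close diagonalizable normal matrix. This matrix commutes with its diagonalizable adjoint, so the new selfadjoint pair is diagonalizable. This gives $\hat A$.

The part $h(D)$ is already diagonal. In the finite-dimensional part, joint eigenspaces for $z$ and $w$ are orthogonal in the indefinite scalar product unless $w=\bar z$. So this part splits into $2\times2$ blocks with Gram matrix $\left[\begin{smallmatrix}&1\\1&\end{smallmatrix}\right]$ and $1\times1$ blocks with Gram matrix $\pm1$. Two $1\times1$ blocks of opposite signs combine, after a congruence, into a block of the first kind. The $2\times2$ blocks and $h(D)$ form $X$, and the remaining blocks, which all have one sign, form $D_0$.
\end{proof}

For compact operators the approximants can be taken to be finite matrices. Let $\cK_m$ be the span of the first $m$ basis vectors in both copies of $\ell^2$. On $\cK_m$, the operators $R$ and $J$ induce the perplectic and symplectic scalar products of size $2m$.

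\begin{theorem}\label{thm:compact}
Let $B=R$ or $B=J$. An operator on $\cK$ is compact and $B$-normal if and only if it is a limit of operators $A_m\oplus0$, where $A_m$ is a $B$-normal matrix on some $\cK_m$ with $2m$ distinct eigenvalues. Each such $A_m$ is perplectically similar to a matrix in $X$-form or symplectically similar to a matrix in four-diagonal-form, respectively.
\end{theorem}

\begin{proof}
Every such limit is compact and $B$-normal. Conversely, let $B=R$ and let $T$ be the selfadjoint pair of a compact $R$-normal operator. Theorem \ref{thm:normal} applies and gives an $R$-selfadjoint diagonalizable pair $T'$ with $\|T-T'\|<\eps$. Choose $n$ so that the compression $\check T$ of $T$ to $\cK_n$, extended by zero, satisfies $\|T-\check T\|<\eps$. The pair $\check T$ is $R$-selfadjoint but need not commute.

Let $\cF$ be the finite-dimensional $T'$-invariant subspace generated by $\cK_n$. It is also invariant under $\check T$. The compression of $R$ to $\cF$ has the form $G=R|_{\cK_n}\oplus G_1$, where $G_1$ may be singular. Equip $\cF/\ker G$ with the positive definite inner product $\langle|G|x,y\rangle$.

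Every operator $C$ on $\cF$ with $GC=C^HG$ induces an operator of norm at most $\|C\|$ on this space. This is a standard fact on symmetrizable operators \cite{Lax}, and we recall the argument. The kernel of $G$ is $C$-invariant, so after compressing to the range of $G$ we may assume that $G$ is invertible. The adjoint of $C$ for the new inner product is $C'=|G|^{-1}C^H|G|$, and $\|C'\|=\|G^{-1}C^HG\|=\|C\|$. The square of the new norm of $C$ is therefore $r(C'C)\le\|C\|^2$.

We apply this to $C=(T_j'-\check T_j)|_\cF$. In the new inner product, the indefinite scalar product on $\cF/\ker G$ is given by the Hermitian involution $R|_{\cK_n}\oplus\operatorname{sgn}G_1$. Hence, for large $m$, this space embeds onto an $R$-invariant subspace of $\cK_m$ by a map that preserves both scalar products and is the identity on $\cK_n$. Transport the induced operators along this map and extend them by zero. Then $\check T$ is unchanged, and $T'$ becomes a commuting $R$-selfadjoint pair $T''$ supported on $\cK_m$. We have $\|T''-\check T\|<2\eps$ and thus $\|T''-T\|<3\eps$.

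By \cite[Thm.\,6]{CS}, the perplectic normal matrix $T_1''+iT_2''$ on $\cK_m$ is a limit of perplectic normal matrices with distinct eigenvalues. These are diagonalizable, so the last statement is \cite[Thms.\,5 and 8]{CS}.
\end{proof}

\section{Conclusion}\label{s:conc}

For thin tuples on an infinite-dimensional Hilbert space we determined exactly when they are limits of diagonalizable tuples and when they are limits of nilpotent tuples. The only obstructions are the finite blocks in the first case, and the connectedness and position of the joint spectrum in the second. In particular, Halmos' seventh problem has a positive answer for any finite number of commuting operators, and commuting compact operators are limits of commuting finite rank operators. For the perplectic and symplectic scalar products, the generic normal matrices of de la Cruz and Saltenberger are dense in the compact normal operators.

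Two questions remain open here. We have not described the closure of the diagonalizable tuples among tuples with arbitrary spectra, where Remark \ref{rem:sharp} shows that joint index conditions must enter. We also do not know whether the compactness of the off-diagonal blocks can be dropped from Theorem \ref{thm:normal}.

\end{document}
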